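# Sensor Algorithms That Preserve the Separation Principle in Sequence-Based Control of Networked Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study which sensor algorithms are compatible with the separation principle in sequence-based LQG control. A sensor applies a fixed map to its latest measurements, $d$ real numbers in total, without knowing the control inputs. Fischer, Reinhardt, and Hanebeck state that the certainty-equivalent controller is optimal for an arbitrary map. We prove that a deterministic map has this property for all plants, costs, and networks if and only if it is, up to relabeling, linear with some outputs reduced modulo one. For randomized maps and $d\le2$, the property holds if and only if the controller can remove the effect of its inputs from the packets. For every $d\ge3$, we construct a randomized map for which this removal is impossible and separation nevertheless always holds. Finally, for every nonconstant quantizer, certainty equivalence loses an arbitrarily large cost factor on suitable plants with small measurement noise.

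## 1. Introduction

Packet-based networks leave the designer of a control loop some freedom in what to transmit. *Sequence-based control* uses this freedom against delays and losses. The controller sends planned future inputs to the actuator (CA-channel), and each sensor sends a summary of its recent measurements to the controller (SE-channel). Such designs are tractable because of the separation principle, according to which it is optimal to apply the full-information feedback to the conditional mean of the state.

For one sensor that sends raw measurements, the principle was proved in [2]. Fischer, Reinhardt, and Hanebeck [1, Theorem 3.1] state it for multiple sensors that run an *arbitrary* algorithm $g$ on a window of measurements. They then design a linear algorithm for which the control inputs, which the sensors do not know, can be *included subsequently* at the controller. This raises two questions. How arbitrary can $g$ really be? And is subsequent inclusion the only mechanism that yields separation?

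Three lines of earlier work bear on these questions. The first gives criteria for one system at a time. Bar-Shalom and Tse [3] showed that certainty equivalence holds if the inputs have no dual effect, i.e., no influence on expected error covariances. Derpich and Yüksel [4] refuted the converse claimed in [3] and weakened the sufficient condition; see also [5]. The second line exhibits failures for particular sensor models, such as quantizers [6, 7] and bilinear observations [8, 9]. The third restores separation with encoders that can reconstruct the past inputs and subtract them [7, 10], which the sensors in [1] cannot do. To our knowledge, the sensor algorithms for which separation always holds have not been determined.

In this contribution, we call $g$ *separating* if the certainty-equivalent law is optimal for every plant, cost, and network. We show that a deterministic Borel map is separating exactly if it is equivalent to $y\mapsto(\mathbf Fy,\ \mathbf Gy \bmod 1)$. Thus, Theorem 3.1 of [1] does not hold in the stated generality, although it holds for the linear algorithms used there.

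For randomized algorithms, the answer depends on the number $d$ of real values in the window. If $d\le2$, separation is equivalent to subsequent inclusion. If $d\ge3$, there is a second mechanism, in which the inputs can change the distribution of the error covariance matrix but never its mean. Every separating algorithm uses one of these two mechanisms. For windows of a single time step, this gives an exact classification.

The main difficulty is that optimality constrains only mean squared errors, and that the plant supplies only Gaussian priors. We overcome it with plants in which earlier packets create a rich family of non-Gaussian priors for a later packet.

Sec. 2 formulates the problem and Sec. 3 states the classification. Sufficient conditions and the example for $d\ge3$ are derived in Sec. 4. Sec. 5 proves the necessary conditions and applies them to digital packets, and Sec. 6 concludes.

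## 2. Problem Formulation

As in [1], the plant and its $M$ sensors are given by
$$x_{k+1}=\mathbf Ax_k+\mathbf Bu_k+w_k,\qquad y_k^i=\mathbf C^ix_k+v_k^i\in\mathbb R^q ,$$
with $\mathbf A$ regular. The initial state and the zero-mean noise terms $w_k$, $v_k^i$ are independent and Gaussian, with positive definite covariances $\overline{\mathbf P}_0$, $\mathbf\Xi$, and $\mathbf\Theta$.

Let $N=N_S+1$ be the window length and $d=qN$. At each time $k\ge N$, sensor $i$ sends the time-stamped packet
$$Z_k^i=g\big(y^i_{k-N_S:k},\,\omega_k^i\big).$$
Here, $g$ is a Borel map into a standard Borel space, and the seeds $\omega_k^i$ are i.i.d. and independent of everything else. We write $W(\cdot\mid y)$ for the law of the packet generated from the window $y\in\mathbb R^d$. The algorithm is *deterministic* if it ignores the seed. A dither that the controller knows counts as part of the packet.

The controller sends a finite input sequence $U_k$. The actuator applies the matching entry of its newest sequence, or else a default input. A finite-valued variable $\theta_k$ records which entry was used, and acknowledgments reveal it before time $k+1$. The delays and losses of the two channels have known laws. They are independent of each other and of all other randomness.

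The information set $\mathcal I_k$ contains the received packets with their arrival times, $U_{0:k-1}$, and $\theta_{0:k-1}$. An admissible law chooses a square-integrable $U_k$ as a function of $\mathcal I_k$. Its cost is
$$J=\mathrm E\Big\{x_K^{\mathsf T}\mathbf Qx_K+\sum_{k=0}^{K-1}\big(x_k^{\mathsf T}\mathbf Qx_k+u_k^{\mathsf T}\mathbf Ru_k\big)\Big\},\qquad \mathbf Q\succeq0,\ \mathbf R\succ0 .$$

Let $\xi_k$ consist of $x_k$ and all previously planned or default inputs that could still be applied. Its dynamics are linear and the stage cost is quadratic in $(\xi_k,U_k)$, with coefficients determined by $\theta_k$ [2]. Given $\theta_{0:k-1}$, the variable $\theta_k$ is independent of $(\xi_k,U_k)$. Completing squares backwards in time therefore gives $J=J_0+\sum_k\mathrm E\|U_k-\mathbf L_k\xi_k\|^2_{\mathbf H_k}$. The constant $J_0$, the weights $\mathbf H_k\succeq0$, and the gains $\mathbf L_k$ do not depend on the control law, and the matrices are functions of $\theta_{0:k-1}$. With $\hat\xi_k=\mathrm E\{\xi_k\mid\mathcal I_k\}$, orthogonality yields
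$$J=J_0+\sum_k\mathrm E\|U_k-\mathbf L_k\hat\xi_k\|^2_{\mathbf H_k}+\sum_k\mathrm E\|\mathbf L_k(\xi_k-\hat\xi_k)\|^2_{\mathbf H_k}. \tag{1}$$
The law $U_k=\mathbf L_k\hat\xi_k$ proposed in [1] is called *certainty equivalent* (CE).

**Definition 2.1.** Fix $q$, $N_S$, and $\mathbf\Theta$. The algorithm $g$ is *separating* if the CE law is optimal for every number of sensors, plant, cost, horizon, and network as above.

## 3. Separating Sensor Algorithms

After a change of measurement coordinates, we may take $\mathbf\Theta=\mathbf I$. We do so everywhere except in Theorem 5.1.

Let $V\sim\mathcal N(0,\mathbf I_d)$. For $s\in\mathbb R^d$, let $P_s$ be the law of the packet $Z$ generated from $s+V$, and let $\mathrm E_s$ be the corresponding expectation. Let $\rho_z^s$ be the conditional law of $V$ given $Z=z$. Then $P_s$ has the $P_0$-density
$$p(s,z)=\int e^{s^{\mathsf T}v-|s|^2/2}\,\rho^0_z(dv).$$
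After discarding a null set of $z$, each $p(\cdot,z)$ is positive and smooth. For $Z\sim P_c$, Bayes' rule gives
$$\ell_c(s):=\frac{p(c+s,Z)}{p(c,Z)}=\int e^{s^{\mathsf T}v-|s|^2/2}\rho^c_Z(dv),\qquad h_\alpha:=\partial^\alpha\ell_c(0)=\mathrm E_c\{\mathrm{He}_\alpha(V)\mid Z\}, \tag{2}$$
where $\mathrm{He}_\alpha$ is the Hermite polynomial with multi-index $\alpha$.

By (2), $\int|\partial^\alpha p(c,z)|\,P_0(dz)\le\mathrm E|\mathrm{He}_\alpha(V)|$ for all $c$. Hence, for almost every $z$, all derivatives of $p(\cdot,z)$ are integrable against $(1+|c|)^{-d-1}$. The Sobolev inequality on unit balls then shows that they all have at most polynomial growth.

We also use $\|P_s-P_{s'}\|_{\rm TV}\le|s-s'|$ and the completeness of Gaussian location families:

**(C)** If $f$ is bounded and measurable, $X$ is nondegenerate Gaussian, and $\mathrm E f(X+c)$ does not depend on $c$, then $f$ is constant almost everywhere.

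**Definition 3.1.**

(a) A deterministic $g$ is *linear modulo a lattice* if there are matrices $\mathbf F,\mathbf G$, possibly empty, such that $g(y)$ and $(\mathbf Fy,\mathbf Gy\bmod1)$ are Borel functions of each other outside a Lebesgue null set.

(b) An algorithm *admits subsequent inclusion* if there are a Lebesgue null set $\mathcal E$ and Markov kernels $\mathcal R_c$, measurable in $c\in\mathbb R^d$, such that
$$W(\cdot\mid y+c)=\int\mathcal R_c(\cdot\mid z)\,W(dz\mid y)\qquad\text{whenever } y,\ y+c\notin\mathcal E .$$

(c) An algorithm is *of Gaussian type* if, for almost every $z$,
$$p(s,z)=\exp\big(\lambda(z)^{\mathsf T}s-\tfrac12s^{\mathsf T}\mathbf\Lambda(z)s\big).$$
It is *balanced* if, in addition, $\mathrm E_s\{(\mathbf S+\mathbf\Lambda(Z))^{-1}\}$ does not depend on $s$, for each $\mathbf S\succ0$.

In case (c), (2) gives $\rho_z^c=\mathcal N(\lambda-\mathbf\Lambda c,\ \mathbf I-\mathbf\Lambda)$. Together with polynomial growth, this implies $0\preceq\mathbf\Lambda\preceq\mathbf I$.

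**Theorem 3.1.** *Fix $q$, $N_S$, and $\mathbf\Theta\succ0$, and let $d=q(N_S+1)$. Then,*

1. *a deterministic algorithm is separating if and only if it is linear modulo a lattice,*
2. *every algorithm that admits subsequent inclusion is separating, and the converse holds for $d\le2$,*
3. *for $d\ge3$, there is a separating algorithm that does not admit subsequent inclusion,*
4. *every separating algorithm admits subsequent inclusion or is balanced, and for $N_S=0$ this condition is also sufficient.*

*Proof.* The sufficiency statements follow from Lemmas 4.1–4.3, and part 3 is proved in Sec. 4.3. Now let $g$ be separating. If it is not of Gaussian type, it admits subsequent inclusion by Lemma 5.3. Otherwise, Lemma 5.4 shows that it is balanced, and that it admits subsequent inclusion if it is deterministic or $d\le2$. Lemma 4.1 completes part 1. ∎

**Remark 3.1.** The necessity proofs use only one sensor, a perfect CA-channel, and i.i.d. losses without delays in the SE-channel. They do require that the loss rate and the plant, including its dimension, can be varied.

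## 4. Sufficient Conditions

Fix a time $k$ and a realization of the network. Since the network is independent of all other randomness, conditioning on it does not change $\hat\xi_k$. List the packets received by time $k$ as $Z_1,\dots,Z_n$, in the order in which they were generated. By linearity, $Z_j$ is generated from the window
$$Y_j+c_j(Z_{1:j-1}), \tag{3}$$
where $Y_j$ is the window of the uncontrolled plant and $c_j$ is the known contribution of the inputs. Likewise, $\xi_k$ is a known vector plus the uncontrolled state, padded with zeros.

By (1), it thus suffices to show that $\mathrm E\operatorname{Var}(T\mid Z_{1:n})$ does not depend on the control law, for every linear functional $T$ of the uncontrolled state. This is the absence of a dual effect in the sense of expected errors; compare [3].

### 4.1. Subsequent Inclusion of Control Inputs

Definition 3.1(b) says that the packet, viewed as a statistical experiment, is equivalent to its translates. The next lemma uses Blackwell's idea of representing an experiment by its likelihoods [11]. Its deterministic part is a form of the known correspondence between invariant $\sigma$-algebras and closed subgroups [12].

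**Lemma 4.1.** *An algorithm admits subsequent inclusion if and only if*
$$\text{the law of }\rho_Z^c\text{ under }P_c\text{ does not depend on }c. \tag{4}$$
*A deterministic algorithm does so if and only if it is linear modulo a lattice.*

*Proof.* Assume subsequent inclusion. Generate $Z$ from $V$ and draw $Z'$ from $\mathcal R_c(\cdot\mid Z)$, so that $Z'$ is a packet generated from $c+V$. For bounded $f$, the variable $\mathrm E\{f(V)\mid Z'\}$ is an orthogonal projection of $\mathrm E\{f(V)\mid Z\}$. The same argument with $\mathcal R_{-c}$ shows that their second moments are equal. Hence, they coincide almost surely, which gives (4).

Conversely, assume (4). On the space of positive continuous functions with $f(0)=1$, equipped with locally uniform convergence, consider the continuous group action
$$(\tau_cf)(s)=f(s-c)/f(-c).$$
Put $\hat Z=p(\cdot,Z)$, so that $\ell_c=\tau_{-c}\hat Z$. By (2) and (4), the joint law of $(V,\ell_c)$ does not depend on $c$. With $Y=c+V$, the law $\nu$ of $\tau_{-Y}\hat Z=\tau_{-V}\ell_c$ therefore does not depend on $c$. Applying (C) to a countable generating algebra of events, we find that $\hat Z$ has law $\tau_y\nu$ given $Y=y$, for almost every $y$.

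The function $\hat Z$ determines $\rho_Z^0$. Thus, for $c=0$, the variables $Y$ and $Z$ are conditionally independent given $\hat Z$. If $\mathcal R'$ is the conditional law of $Z$ given $\hat Z$, it follows that
$$W(\cdot\mid y)=\int\mathcal R'(\cdot\mid\tau_yf)\,\nu(df)\qquad\text{for almost every }y .$$
So $\mathcal R_c(\cdot\mid z)=\mathcal R'(\cdot\mid\tau_c\,p(\cdot,z))$ satisfies Definition 3.1(b).

If $g$ is deterministic, $\nu$ is a point mass at some $f$. Then $g(y)$ and $\tau_yf$ are Borel functions of each other almost everywhere. The stabilizer $\mathcal H$ of $f$ is a closed subgroup of $\mathbb R^d$, and hence has the form $\{y:\mathbf Fy=0,\ \mathbf Gy\text{ integral}\}$. The map $y\mapsto\tau_yf$ induces a continuous injection on $\mathbb R^d/\mathcal H$, whose inverse is Borel. Thus, $g$ is linear modulo a lattice.

Finally, for the map $(\mathbf Fy,\mathbf Gy\bmod1)$, a shift $c$ is included by adding $(\mathbf Fc,\mathbf Gc\bmod1)$. ∎

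**Lemma 4.2.** *An algorithm that admits subsequent inclusion is separating.*

*Proof.* Each measurement contains fresh nondegenerate noise. Therefore, both $Y_j$ and the window (3) have densities and avoid $\mathcal E$ almost surely.

Applying $\mathcal R_{-c_j}$ to each $Z_j$ produces packets whose joint law with the uncontrolled trajectory is that of the uncontrolled packets. Conversely, applying $\mathcal R_{c_j}$ to the uncontrolled packets for $j=1,\dots,n$ in turn reproduces the closed-loop law. Here, $c_j$ is computed from the packets already produced. Post-processing cannot reduce the minimum mean squared error, so the two errors are equal. ∎

This proof also applies when the algorithm and the window length vary with time and sensor. It therefore covers the linear algorithms of [1].

### 4.2. Balanced Algorithms

**Lemma 4.3.** *Let $f(s,z)=f(0,z)\exp(\lambda(z)^{\mathsf T}s-\frac12s^{\mathsf T}\mathbf\Lambda(z)s)$, with $\mathbf\Lambda(z)\succeq0$, be a probability density in $z$ for every $s$. Suppose that, for each $\mathbf S\succ0$, the mean of $(\mathbf S+\mathbf\Lambda)^{-1}$ under $f(s,\cdot)$ does not depend on $s$.*

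*Let $(T,X_1,\dots,X_n)$ be Gaussian. Given this vector, let $Z_{1:n}$ have the density $\prod_jf(X_j+c_j(z_{1:j-1}),z_j)$. Then $\mathrm E\operatorname{Var}(T\mid Z_{1:n})$ does not depend on the functions $c_j$. In particular, balanced algorithms are separating if $N_S=0$.*

*Proof.* We remove the shifts from last to first. Suppose that $c_{j+1}=\dots=c_n=0$. Then $z_j$ occurs only in the $j$th factor, which integrates to one. The joint law of all variables other than $Z_j$ therefore does not involve $c_j$.

Condition on all packets except $Z_j$. Then $c_j$ is constant and $(T,X_j)$ is Gaussian. Write $T=a^{\mathsf T}X_j+T'$ with $T'$ independent of $X_j$, and let $\mathbf\Sigma$ be the covariance of $X_j$. The expected variance after observing $Z_j$ is
$$\operatorname{Var}T'+a^{\mathsf T}\,\mathrm E\big\{\mathbf\Sigma(\mathbf I+\mathbf\Lambda(Z_j)\mathbf\Sigma)^{-1}\big\}\,a .$$
For regular $\mathbf\Sigma$, the matrix in braces is $(\mathbf\Sigma^{-1}+\mathbf\Lambda)^{-1}$, whose mean under $f(s,\cdot)$ does not depend on $s$. Dominated convergence extends this to singular $\mathbf\Sigma$. So $c_j$ may be replaced by zero.

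If $N_S=0$, each measurement noise term enters only one packet. We then take $f=p$ and let $X_j$ be the noise-free output of the uncontrolled plant. ∎

### 4.3. Separation without Subsequent Inclusion

On symmetric $d\times d$ matrices $\mathbf X$, consider the differential operator
$$\Omega=\det\big(\tfrac12(1+\delta_{ij})\,\partial/\partial X_{ij}\big).$$
Gårding's symmetric Cayley identity [13, Theorem 2.2] states that
$$\Omega(\det\mathbf X)^t=t\big(t+\tfrac12\big)\cdots\big(t+\tfrac{d-1}2\big)(\det\mathbf X)^{t-1}. \tag{5}$$
Differentiating at $t=0$ shows that $\Omega\log\det\mathbf X$ is a positive multiple of $(\det\mathbf X)^{-1}$. For $d\ge3$, the right-hand side of (5) vanishes at $t=-1$. Hence,
$$\Omega^2\log\det\mathbf X=0\qquad(d\ge3). \tag{6}$$

Let $d\ge3$. Choose a smooth function $\varphi\not\equiv0$ with compact support in the positive definite cone, and put $\psi=\Omega^2\varphi$. Taking Fourier transforms shows that $\psi\not\equiv0$. Integration by parts and (6) give
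$$\int\psi(\mathbf\Gamma)\,d\mathbf\Gamma=0,\qquad \int(\mathbf S+\mathbf\Gamma)^{-1}\psi(\mathbf\Gamma)\,d\mathbf\Gamma=\nabla_{\mathbf S}\int\log\det(\mathbf S+\mathbf\Gamma)\,\psi(\mathbf\Gamma)\,d\mathbf\Gamma=0 . \tag{7}$$

Let $\psi_0$ be the uniform probability density on the support of $\varphi$. Given the window $y$, the sensor draws a packet $(\mathbf\Gamma,z)$, with $z\in\mathbb R^d$, from the density
$$f(y;\mathbf\Gamma,z)=\mathcal N(z;y,\mathbf\Gamma^{-1})\Big[\psi_0(\mathbf\Gamma)+\varepsilon\,\psi(\mathbf\Gamma)\,e^{(\mathbf\Gamma^{-1})_{11}/2}\cos z_1\Big]. \tag{8}$$
Here, the subscript 1 denotes the first coordinate, and $\varepsilon>0$ is so small that the bracket is nonnegative. Integrating out $z$ shows that $\mathbf\Gamma$ has the density $\psi_0+\varepsilon\psi\cos y_1$, which has total mass one by (7).

The bracket does not contain $y$. The packet therefore acts as a measurement $z$ of $y$ with noise covariance $\mathbf\Gamma^{-1}$, and the optimal estimator is a Kalman filter. Randomizing a sensor so that posteriors stay Gaussian is an idea known from stochastic event triggering [14].

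By (7), Lemma 4.3 applies to (8) with $X_j=Y_j$, even if the windows overlap. Hence, the algorithm is separating.

On the other hand, $\rho_Z^c$ has covariance $(\mathbf I+\mathbf\Gamma)^{-1}$, and under $P_c$ the matrix $\mathbf\Gamma$ has the density $\psi_0+\varepsilon e^{-1/2}\psi\cos c_1$, where $c_1$ is the first coordinate of $c$. A shift of the window thus changes the distribution of the error covariance matrix, and (4) fails. This proves part 3 of Theorem 3.1.

## 5. Necessary Conditions

### 5.1. Plants with Cheap Probing

The following plant lets the controller shift the measurements at a small cost, which the CE law never does.

**Lemma 5.1.** *Let $(s_1,\dots,s_D,T)$ be nondegenerate Gaussian, with $s_k\in\mathbb R^q$ and $T\in\mathbb R$, and let $\beta,r>0$. For any $\mathbf\Theta$ and any SE-channel, there is a single-sensor system with a perfect CA-channel and inputs $u_k=(u_k',u_k'')$ such that*
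$$y_k=s_k+u'_{k-1}+v_k\qquad(1\le k\le D).$$
*Every rule for $u'$ can be completed to a control law with cost*
$$J=(D+1)\beta+\frac{r\,\mathrm ET^2+\mathrm E\operatorname{Var}(T\mid\mathcal I_D)}{1+r}+r\sum_k\mathrm E|u_k'|^2 , \tag{9}$$
*and the CE law is the one obtained from $u'=0$.*

*Proof.* Let $K=D+1$. The state consists of registers $x^{(0)},\dots,x^{(K)}\in\mathbb R^{q+1}$ that are shifted cyclically:
$$x^{(j)}_{k+1}=x_k^{(j+1\bmod(K+1))}+w_k^{(j)}+\mathbb 1_{\{j=0\}}u_k .$$
No input returns to register 0 within the horizon. Hence, $x_k^{(0)}=(s_k,t_k)+u_{k-1}$ with $u_{-1}=0$, where $(s_k,t_k)$ is $x_0^{(k)}$ plus $k$ noise terms. Different $k$ involve different noise terms. If $\mathbf\Xi$ is a sufficiently small multiple of $\mathbf I$, any nondegenerate Gaussian law of $(s_k,t_k)_{k=0}^K$ is therefore realized with some $\overline{\mathbf P}_0\succ0$.

Choose $s_{1:D}$ and $t_K=T$ as prescribed, and let the remaining coordinates be independent $\mathcal N(0,\beta)$ variables. Let $\mathbf C$ read the first $q$ coordinates of register 0, let $\mathbf Q$ penalize the square of its last coordinate, and let $\mathbf R=r\mathbf I$.

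The cost then decouples over time. The CE law is $u_k'=0$ and $u_k''=-\mathrm E\{t_{k+1}\mid\mathcal I_k\}/(1+r)$, and the latter vanishes for $k<D$. Combining this formula for $u''$ with any rule for $u'$ gives (9). ∎

**Lemma 5.2.** *Let $g$ be separating and $m\ge0$. Let $\eta_1,\dots,\eta_m,X\in\mathbb R^d$ and $T\in\mathbb R$ be jointly Gaussian, with $\eta_{1:m}$ nondegenerate. Given these variables, draw $Z_j\sim P_{\eta_j}$ and $Z\sim P_{X+c}$ independently. Then, for each $c$,*
$$\mathrm{err}_c:=\mathrm E\big\{\operatorname{Var}(T\mid Z_{1:m},Z)\,\big|\,Z_{1:m}\big\}=\mathrm{err}_0\qquad\text{almost surely.}$$

*Proof.* First, let $(\eta_{1:m},X,T)$ be nondegenerate. Since the mean of $X$ is arbitrary, it suffices to shift one of the $N$ measurements in the window. We use induction on its distance $l\in\{0,\dots,N-1\}$ from the end of the window, for all nondegenerate laws simultaneously.

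Apply Lemma 5.1 with $D=(m+2)N$ and $s_{1:D}=(\eta_{1:m},\eta',X)$, where $\eta'\sim\mathcal N(0,\mathbf I_d)$ is independent padding. Let each packet arrive immediately with probability $\gamma\in(0,1)$ and be lost otherwise. The packets sent at times $N,2N,\dots,mN$ are $Z_{1:m}$.

Consider the event that exactly these $m$ packets have arrived by time $D-l-1$. It has positive probability. Given this event and $Z_{1:m}$, let $\phi_b(\gamma)$ be the expected value of $\operatorname{Var}(T\mid\mathcal I_D)$ when the only probing input is $u'_{D-l-1}=b$.

Suppose that $\phi_b(\gamma)<\phi_0(\gamma)$ with positive probability. Probing in exactly these cases lowers the expected variance in (9) by an amount independent of $r$, at a cost of at most $r|b|^2$. For small $r$, this beats the CE law. Hence, $\phi_b(\gamma)\ge\phi_0(\gamma)$ almost surely. Replacing $s_{D-l}$ by $s_{D-l}+b$ and $b$ by $-b$ gives the reverse inequality.

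Both sides are polynomials in $\gamma$, and almost surely they agree for all rational $\gamma\in(0,1)$. So their linear coefficients agree. The linear coefficient of $\phi_b$ is
$$\sum_{i=0}^{l}\big(\mathrm{err}^{(i)}_b-\operatorname{Var}(T\mid Z_{1:m})\big), \tag{10}$$
where $\mathrm{err}_b^{(i)}$ is the error if the only further arrival is the packet sent at time $D-l+i$.

Because of the padding, the window of that packet does not overlap those of $Z_{1:m}$. The shifted measurement is at distance $i$ from its end. By induction, the terms with $i<l$ are the same for $b$ and $0$. Hence, so is the term with $i=l$, as claimed.

In the degenerate case, add independent $\mathcal N(0,\varepsilon^2\mathbf I)$ noise to $X$ and independent $\mathcal N(0,1)$ noise to $T$. The latter raises both errors by one. As $\varepsilon\to0$ along a sequence, the conditional law of $(T,Z)$ given $Z_{1:m}$ converges in total variation, with the marginal of $T$ fixed. The minimum mean squared error then converges. For bounded $T$ this is immediate, and truncating $T$ changes the root of the error by at most the $L^2$-norm of the removed part. ∎

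### 5.2. The Two Mechanisms

Lemma 5.2 holds for almost every individual value of $Z_{1:m}$. It therefore tests the algorithm against non-Gaussian priors, provided that the algorithm can create them.

**Lemma 5.3.** *A separating algorithm that is not of Gaussian type admits subsequent inclusion.*

*Proof.* Appendix A. ∎

**Lemma 5.4.** *A separating algorithm of Gaussian type is balanced. A balanced algorithm admits subsequent inclusion if it is deterministic or if $d\le2$.*

*Proof.* Apply Lemma 5.2 with $m=0$, $X\sim\mathcal N(0,\mathbf S^{-1})$, and $T=a^{\mathsf T}X$. Then $\mathrm{err}_c=\mathrm Ef(X+c)$ for the bounded continuous function
$$f(s)=a^{\mathsf T}\mathrm E_s\{(\mathbf S+\mathbf\Lambda)^{-1}\}a .$$
By (C), $f$ is constant. So the algorithm is balanced.

Next, we show that in each of the stated cases the law of $\mathbf\Lambda$ under $P_s$ does not depend on $s$. If $g$ is deterministic, (C) applied to $y\mapsto(\mathbf I+\mathbf\Lambda(g(y)))^{-1}$ shows that $\mathbf\Lambda$ is constant. If $d=1$, expanding in powers of $1/\mathbf S$ determines all moments of the bounded variable $\mathbf\Lambda$.

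If $d=2$, the function $\mathbf S\mapsto(\mathrm E_s-\mathrm E_0)\log\det(\mathbf S+\mathbf\Lambda)$ has zero gradient. Applying $\Omega$ and using (5), we obtain for all $\mathbf S\succ0$
$$0=(\mathrm E_s-\mathrm E_0)\frac{1}{\det(\mathbf S+\mathbf\Lambda)}=\frac1{\pi^{2}}\int_{\mathbb R^{2\times2}}e^{-\operatorname{tr}\mathbf S\mathbf G\mathbf G^{\mathsf T}}\,(\mathrm E_s-\mathrm E_0)\,e^{-\operatorname{tr}\mathbf\Lambda\mathbf G\mathbf G^{\mathsf T}}\,d\mathbf G .$$
The matrices $\mathbf G\mathbf G^{\mathsf T}$ fill the positive semidefinite cone. By uniqueness of Laplace transforms and continuity, the last factor vanishes on this cone. So $\mathbf\Lambda$ has the same Laplace transform, and hence the same law, under $P_s$ and $P_0$.

It follows that $\mathrm E_0\{p(s,Z)\mid\mathbf\Lambda\}=1$ for every $s$. Thus, given $\mathbf\Lambda$, the vector $\lambda$ has law $\mathcal N(0,\mathbf\Lambda)$ under $P_0$ and law $\mathcal N(\mathbf\Lambda c,\mathbf\Lambda)$ under $P_c$. The law of $\rho^c_Z=\mathcal N(\lambda-\mathbf\Lambda c,\mathbf I-\mathbf\Lambda)$ therefore does not depend on $c$, and Lemma 4.1 applies. ∎

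### 5.3. Application

We first apply the classification to packets with a bounded number of bits.

**Corollary 5.1.** *If a separating algorithm, deterministic or randomized, has finitely many packet values, then $W(\cdot\mid y)$ is the same for almost every $y$.*

*Proof.* Discard the values of probability zero. Under (4), the continuous map $c\mapsto\tau_{-c}\,p(\cdot,z)$ takes finitely many values and is therefore constant. This means $p(c+s,z)=p(c,z)p(s,z)$, so $\log p(\cdot,z)$ is linear. Hence, the algorithm is of Gaussian type in both cases of part 4 of Theorem 3.1.

Each $p(\cdot,z)$ is bounded by $1/P_0(z)$. If it is nonconstant, it therefore tends to zero along a generic line. Since $\sum_zP_0(z)p(s,z)=1$, the constant terms already sum to one, and there are no others. Now apply (C). ∎

**Remark 5.1.** A dither that the controller knows avoids this obstruction. For $\omega$ uniform on $[0,1)$ and fixed $a\in\mathbb R^d$, the packet $(\omega,\lfloor2((a^{\mathsf T}y+\omega)\bmod1)\rfloor)$ requires only one transmitted bit. It is separating, because a shift $c$ is included by replacing $\omega$ with $(\omega-a^{\mathsf T}c)\bmod1$.

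For deterministic quantizers, separation does not even hold up to a constant factor. The better controller in the following proof uses the classical smoothing effect of dither [15].

**Theorem 5.1.** *Let $g$ be deterministic, with at most countably many values, and not constant almost everywhere. For every $L>0$ and all sufficiently small $\varepsilon>0$, there is a single-sensor system with $\mathbf\Theta=\varepsilon^2\mathbf I$ and perfect channels in which the CE cost is at least $L$ times the optimal cost.*

*Proof.* Choose a value $z_0$ such that $g^{-1}(z_0)$ and its complement both have positive measure. The function $f(s)=\Pr\{g(s+V)=z_0\}$ has bounded second derivatives and is nonconstant by (C). Fix $\mu$ with $a=\nabla f(\mu)\ne0$.

Let $\tilde g(y)$ list the values of $g$ on the $N$ cyclic rotations of the measurements in $y$. This map has countably many values, so one of its level sets has positive measure. Let $\bar y$ be a density point of that set.

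Let $\chi\sim\mathcal N(0,\sigma^2\mathbf I_d)$, $n=\lceil\sigma^{-4}\rceil$, and $D=nN$. In Lemma 5.1, let $s_{1:D}$ consist of $n$ copies of $\bar y+\chi$, and let $T=a^{\mathsf T}\chi$. Add independent $\mathcal N(0,\varepsilon^2)$ noise to every coordinate to make this law nondegenerate.

*The CE law.* Every window is a rotation of $\bar y+\chi$ plus $\mathcal N(0,2\varepsilon^2\mathbf I)$ noise. For small $\sigma$, the point $\bar y+\chi$ lies in the chosen level set with probability at least $3/4$. For fixed $\sigma$, the probability that the noise changes any packet tends to zero with $\varepsilon$, by continuity of translation in $L^1$.

For small $\varepsilon$, the estimate of $T$ is thus a fixed constant with probability at least $1/2$. The variable $T$ lies within $\sigma|a|/4$ of this constant with probability at most $1/4$. Hence, $\mathrm E\operatorname{Var}(T\mid\mathcal I_D)\ge\sigma^2|a|^2/64$.

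*A probing law.* Shift the $n$ copies by independent $\mathcal N(\mu-\bar y,(1-2\varepsilon^2)\mathbf I)$ vectors. Given $\chi$, the windows at times $N,2N,\dots,nN$ are then i.i.d. with law $\mathcal N(\mu+\chi,\mathbf I)$. Estimate $T$ by the relative frequency of $z_0$ among these packets, minus $f(\mu)$. By Taylor's formula, the mean squared error is at most $O(\sigma^4)+1/(4n)+\varepsilon^2$. Some fixed realization of the shifts does at least as well.

Take $\varepsilon\le\sigma^2$, and then take $\beta$ and $r\le1$ small enough. By (9), the probing law has cost $O(\sigma^4)$, whereas the CE cost is at least $\sigma^2|a|^2/128$. The ratio exceeds $L$ for small $\sigma$. ∎

Finally, the two mechanisms cannot be combined freely in a multi-sensor system.

**Corollary 5.2.** *Let $d\ge3$. The algorithm (8) and the map $y\mapsto y\bmod1$ are both separating, but there is a system with one sensor of each kind in which the CE law is not optimal.*

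*Proof.* Suppose otherwise. Repeat the proof of Lemma 5.2 with both sensors reading the same output and with independent losses. Take $Z_{1:m}$ from the modulo sensor and $Z$ from (8). The sum (10) gains terms for modulo packets, which do not depend on $b$. So the conclusion of the lemma is unchanged.

The modulo map is not of Gaussian type, since its posteriors are discrete and are not point masses. Appendix A uses this hypothesis only for $Z_{1:m}$, and it proves (4) for the algorithm that generates $Z$. This contradicts Sec. 4.3. ∎

## 6. Conclusion

We have examined how far the separation theorem of [1] extends when it is required for all plants, costs, and networks. Among deterministic algorithms, it extends to linear maps modulo a lattice and no further. Among randomized algorithms, subsequent inclusion of control inputs is the only mechanism for $d\le2$, and a second mechanism appears at $d=3$.

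Two questions remain open. For overlapping windows and $d\ge3$, we have not shown that every balanced algorithm is separating. Moreover, our necessity proofs use plants of unbounded dimension, so they do not classify the algorithms that preserve separation for one prescribed plant.

## Appendix A. Proof of Lemma 5.3

By Lemma 4.1, it suffices to prove (4).

**Step 1: a posterior without vanishing cumulants.** Let $\eta\sim\mathcal N(\bar\eta,\mathbf I_d)$ and draw a packet from $P_\eta$. Given the packet value $z$, the cumulant generating function of $\eta$ is $\Psi_z(\bar\eta+\cdot)-\Psi_z(\bar\eta)$, where
$$\Psi_z(t)=\log\int e^{t^{\mathsf T}s-|s|^2/2}\,p(s,z)\,ds .$$
This function is real analytic, since $p(\cdot,z)$ has polynomial growth.

Marcinkiewicz's theorem [16] states that a random variable whose cumulant generating function is a polynomial is Gaussian. Applied to all projections of $\eta$, it shows that $\Psi_z$ can be a polynomial only if $\log p(\cdot,z)$ is a polynomial of degree at most two. By hypothesis, $\Psi_z$ is therefore not a polynomial for a set of $z$ of positive $P_0$-measure.

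For such $z$ and every $j\ge1$, the analytic function $(\bar\eta,e)\mapsto(e^{\mathsf T}\nabla)^j\Psi_z(\bar\eta)$ is not identically zero. Its zero set is thus a Lebesgue null set. By Fubini's theorem, we can fix $\bar\eta$, $e$, and a set $\mathcal G$ with $P_0(\mathcal G)>0$ such that, for $z\in\mathcal G$, all conditional cumulants $\kappa_j(z)$, $j\ge1$, of $e^{\mathsf T}\eta$ are nonzero. Since $p>0$, the packet lies in $\mathcal G$ with positive probability.

**Step 2: expansion of the error.** Fix $c\in\mathbb R^d$ and an order $n\ge1$, and put $m=2\binom{n+d}{d}-1$. Take independent copies $\eta_1,\dots,\eta_m$ of $\eta$. For $a_j\in\mathbb R^d$ and $b_j\in\mathbb R$, set
$$X=\sum_ja_j\,e^{\mathsf T}\eta_j,\qquad T=\sum_jb_j\,e^{\mathsf T}\eta_j .$$
By Lemma 5.2, there is a value $z_{1:m}\in\mathcal G^m$ at which $\mathrm{err}_c=\mathrm{err}_0$ for all rational $(a,b)$ simultaneously. We condition on this value from now on. The variables $e^{\mathsf T}\eta_j$ remain independent and have moments of all orders.

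With $X$ replaced by $\varepsilon X$, Bayes' rule gives
$$\mathrm ET^2-\mathrm{err}_c=\int\frac{f_1(\varepsilon,z)^2}{f_0(\varepsilon,z)}\,P_0(dz),\qquad f_i(\varepsilon,z)=\mathrm E\{T^i\,p(c+\varepsilon X,z)\}. \tag{11}$$
Both $f_0$ and $f_1$ are smooth in $\varepsilon$, by polynomial growth. If $Z$ is generated from $c+\varepsilon X+V$, then (2) yields
$$\frac{\partial_\varepsilon^jf_i}{f_0}=\mathrm E\Big\{T^i\sum_{|\alpha|=j}\frac{j!}{\alpha!}X^\alpha\,\mathrm{He}_\alpha(V)\ \Big|\ Z=z\Big\}.$$

Every derivative of $f_1^2/f_0$ equals $f_0$ times a polynomial in these ratios. Moreover, $f_0\,dP_0$ is the law of $Z$, and the law of $(T,X,V)$ does not depend on $\varepsilon$. By the inequalities of Hölder and Jensen, each derivative is therefore bounded in $L^1(P_0)$, uniformly in $\varepsilon$. Taylor's formula with integral remainder thus allows us to expand (11) at $\varepsilon=0$ under the integral, to any finite order.

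Put $\mu_\alpha=\mathrm E\{X^\alpha\}/\alpha!$ and $\mu'_\alpha=\mathrm E\{TX^\alpha\}/\alpha!$. The coefficient of $\varepsilon^n$ in (11) is
$$\Phi_c(\mu,\mu')=\mathrm E_c\bigg\{[\varepsilon^n]\ \frac{\big(\sum_\alpha\varepsilon^{|\alpha|}\mu'_\alpha h_\alpha\big)^2}{1+\sum_{\alpha\ne0}\varepsilon^{|\alpha|}\mu_\alpha h_\alpha}\bigg\}, \tag{12}$$
where $[\varepsilon^n]$ extracts a coefficient of a formal power series. This is a polynomial in the $m$ variables $\mu_\alpha$, $1\le|\alpha|\le n$, and $\mu'_\alpha$, $0\le|\alpha|\le n$.

For rational $\varepsilon$, $a$, and $b$, the expression (11) is the same for $c$ and $0$. Hence, $\Phi_c=\Phi_0$ at every moment vector that arises from rational $(a,b)$. By continuity, the same holds for real $(a,b)$.

**Step 3: these moment vectors fill an open set.** The moments $(\mu,\mu')$ correspond to the joint cumulants with the same indices by a polynomial bijection with polynomial inverse. By independence, these cumulants are
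$$\sum_j\kappa_{|\alpha|}(z_j)\,a_j^\alpha\quad(1\le|\alpha|\le n),\qquad\sum_j\kappa_{|\alpha|+1}(z_j)\,b_ja_j^\alpha\quad(0\le|\alpha|\le n).$$
Write this vector as $\sum_jG_j(a_j,b_j)\in\mathbb R^m$. By Step 1, the components of each $G_j$ are nonzero multiples of distinct nonconstant monomials. No nontrivial linear combination of them is constant. So the partial derivatives of $G_j$, taken over all points, span $\mathbb R^m$.

For $j=1,\dots,m$ in turn, choose a point $(a_j,b_j)$ and a partial derivative of $G_j$ there that lies outside the span of the previous choices. At the resulting point, the Jacobian of the sum has rank $m$. The image therefore contains an open set, and $\Phi_c=\Phi_0$ as polynomials.

**Step 4: identification of the posterior law.** In (12), set $\mu'_0=1$ and all other $\mu'_\alpha=0$. Consider nonzero multi-indices with $|\alpha_1|+\dots+|\alpha_l|=n$. The coefficient of $\mu_{\alpha_1}\cdots\mu_{\alpha_l}$ is $\mathrm E_c\{h_{\alpha_1}\cdots h_{\alpha_l}\}$ times a nonzero integer that does not depend on $c$. Since $n$ was arbitrary, all mixed moments of the $h_\alpha$ are the same for $c$ and $0$.

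Given $Z\sim P_c$, draw $V_1,\dots,V_l$ independently from $\rho_Z^c$. By (2),
$$\mathrm E\prod_i\mathrm{He}_{\alpha_i}(V_i)=\mathrm E_c\prod_ih_{\alpha_i}.$$
So the moments of $(V_1,\dots,V_l)$ do not depend on $c$. Each $V_i$ is standard Gaussian. The joint moment generating function is therefore finite, and the moments determine the joint law.

Consequently, $\mathrm E_c\prod_i\rho_Z^c(\mathcal A_i)$ does not depend on $c$, for any Borel sets $\mathcal A_1,\dots,\mathcal A_l$. The variables $\rho_Z^c(\mathcal A)$ are bounded, so these mixed moments determine their joint laws. This proves (4). ∎
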